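# A Short Convergence Proof for Federated Optimization with Asynchronous and Heterogeneous Client Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Fraboni, Vidal, Kameni and Lorenzi (2022), which bounds the error of convex federated learning with local steps, delays and stochastic aggregation weights. Their proof uses six lemmas and solves three self-referential inequalities. Ours keeps the co-coercivity term in the three-point inequality for smooth convex functions. This one term absorbs every error that depends on the iterates, so no recursion is needed. We obtain explicit constants and a wider range of learning rates. We also show, with quadratic examples, that the bound as printed omits two terms and is false without them. We prove it in general with these two terms, and exactly as printed for synchronous FedAvg, asynchronous FedAvg and FedFix with fixed update times, and for all schemes with one local step.

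## 1 Introduction

In federated learning (FL), a server trains a model on data that remain with its clients. With FedAvg (McMahan et al., 2017), each client runs several steps of stochastic gradient descent (SGD), and the server averages the results. Asynchronous variants let the server proceed without the slow clients. Contributions are then computed on outdated models, and the mixture of losses being minimized changes from round to round.

Fraboni et al. (2022), hereafter FVKL, describe these effects with one aggregation rule that has stochastic weights. Their Theorem 1 bounds its error without assuming bounded gradients, variance or client dissimilarity, and their other guarantees are deduced from it. The proof extends the analysis of local SGD by Khaled et al. (2020). It solves one inequality for the client drift, a second for the server increments, and a third for the loss. Other analyses of asynchronous training have appeared (Koloskova et al., 2022; Mishchenko et al., 2022; Even et al., 2024; Mahran et al., 2026). They concern different algorithms or assumptions, and we know of no other proof of this theorem.

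This work replaces the three inequalities by one cancellation. We split each stochastic gradient into its value at a fixed optimum and a remainder. The first part does not depend on the iterates. The squared norm of the second appears with a favorable sign in the three-point inequality, and pays for the local steps, the delays and the random weights together.

This device comes from the analysis of shuffled SGD. Mishchenko et al. (2020) combine the three-point identity with gradients centered at the optimum. Cai et al. (2023), whose argument is the closest to ours, absorb partial sums of gradients into the same negative term, written in dual variables (see also Liu and Zhou, 2024). Our contribution is to show that this is enough for the whole FVKL framework, and to determine the corrections that their statement needs.

Section 2 recalls the framework. Section 3 states our bound, recovers the FVKL theorem from it, and gives the counterexamples. Section 4 treats the standard schemes. The proofs are in Appendices A and B, and their only external ingredient is the textbook inequality (9). Statements and numbering from FVKL refer to the arXiv version of June 2022.

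## 2 Background

We recall the aggregation rule in Section 2.1, and the quantities that measure its error in Section 2.2.

### 2.1 Server Aggregation Scheme

Each of $M$ clients has a finite dataset, a loss $\mathcal L_i$, and a loss $\mathcal L_i(\cdot,\xi_i)$ on a random batch $\xi_i$ of fixed size. The initial model $\theta^0$ is fixed. At round $n\in\{0,\dots,N-1\}$, the last global model received by client $i$ is $\theta^{\rho_i(n)}$, where $0\le\rho_i(n)\le n$. From this model the client runs $K$ SGD steps with learning rate $\eta_l$, with iterates $\theta_i^{\rho_i(n),k}$.

The server gives this work the weight $\omega_i(n)=d_i(n)$ if it is delivered at round $n$, and $\omega_i(n)=0$ otherwise. The numbers $d_i(n)\ge0$ are deterministic. With a server learning rate $\eta_g$, the virtual and actual global models are

$$
\theta^{n,k}=\theta^n+\eta_g\sum_{i=1}^M\omega_i(n)\big[\theta_i^{\rho_i(n),k}-\theta^{\rho_i(n)}\big],
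\qquad \theta^{n+1}=\theta^{n,K}. \tag{1}
$$

We call the family $\{\omega_i(n),\rho_i(n)\}_{i,n}$ the *schedule*, and we set

$$
\tilde\eta=\eta_g\eta_l,\qquad q_i(n)=\mathbb E\,\omega_i(n),\qquad q(n)=\sum_i q_i(n),\qquad \rho=\max\big(1,\max_n q(n)\big).
$$

### 2.2 The Sequence of Optimization Problems

The expected objective of round $n$ is $\mathcal L^n=\sum_i q_i(n)\mathcal L_i$. As in FVKL, $\bar\theta^n$ is a minimizer of $\mathcal L^n$, and $\bar\theta$ is a minimizer of $\sum_n\mathcal L^n$. The quantity to bound is

$$
\mathcal G=\frac1{NK}\sum_{n=0}^{N-1}\sum_{k=0}^{K-1}\big[\mathbb E\,\mathcal L^n(\theta^{n,k})-\mathcal L^n(\bar\theta^n)\big].
$$

FVKL express their bound with

$$
R=\frac1N\sum_n\big[\mathcal L^n(\bar\theta)-\mathcal L^n(\bar\theta^n)\big],
\qquad
\epsilon_F=\frac{\|\theta^0-\bar\theta\|^2}{\tilde\eta KN},
$$

$$
\Sigma=\frac1N\sum_{n,i}q_i(n)\,\mathbb E\|\nabla\mathcal L_i(\bar\theta,\xi_i)\|^2,
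\qquad
\Sigma_1=\frac1N\sum_{n,i}\frac{q_i(n)}{q(n)}\,\mathbb E\|\nabla\mathcal L_i(\bar\theta^n,\xi_i)\|^2,
$$

where $0/0=0$. We also use three second moments of the aggregated gradient at $\bar\theta$:

$$
V=\frac1N\sum_n\mathbb E\Big\|\sum_i\omega_i(n)\nabla\mathcal L_i(\bar\theta,\xi_i)\Big\|^2,
\qquad
H=\frac1N\sum_n\mathbb E\Big\|\sum_i\omega_i(n)\nabla\mathcal L_i(\bar\theta)\Big\|^2,
$$

$$
\Gamma=\frac1N\sum_n\mathbb E\Big\|\sum_i\big[\omega_i(n)-q_i(n)\big]\nabla\mathcal L_i(\bar\theta)\Big\|^2 .
$$

## 3 Convergence of Aggregation Scheme (1)

We list the assumptions in Section 3.1 and state our bound in Section 3.2. Section 3.3 puts it in the form used by FVKL, and Section 3.4 shows that the differences are necessary.

### 3.1 Assumptions

**Assumption 1 (Smoothness and Convexity).** Every batch loss $\mathcal L_i(\cdot,\xi_i)$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Unbiased Gradients).** The batches are independent of each other and of the schedule, and $\mathbb E\,\mathcal L_i(\cdot,\xi_i)=\mathcal L_i$.

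**Assumption 3 (Bounded Delay).** There is an integer $\tau\ge 0$ such that $n-\rho_i(n)\le\tau$ for all $i$ and $n$.

**Assumption 4 (Aggregation Weights).** There is $\alpha\in[0,1]$ with the following property. Given the weights before round $n$ and the indices $\rho_j(l)$ for $l\le n$, the weight $\omega_i(n)$ has mean $q_i(n)$, and $\omega_i(n)\omega_j(n)$ has mean $\alpha q_i(n)q_j(n)$ for $i\ne j$.

We set $\beta=\max_{i,n}[d_i(n)-\alpha q_i(n)]$, which is nonnegative.

These are the assumptions of FVKL in the form in which their proof uses them. They state smoothness and convexity for $\mathcal L_i$, but apply both to the batch losses in their Lemmas 3 and 5. They state the moments of the weights without conditioning, but apply them given the past in their Lemma 2. Their Appendix A.5 also uses $\beta\le1$, which we relax. Example 3 shows that the theorem fails if any of these three requirements is simply dropped.

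### 3.2 Convergence Bound

**Theorem 1.** *Let $h=K\tau+K-1$. Under Assumptions 1 to 4, if*

$$
4L\eta_l(K-1)\le1\qquad\text{and}\qquad 4L\tilde\eta K(\tau+1)(\rho+\beta)\le1, \tag{2}
$$

*then*

$$
\mathcal G\le R+\tfrac12\epsilon_F+\tfrac32\tilde\eta V+2L\eta_l^2(K-1)^2\,\Sigma+2\rho L\tilde\eta^2h^2H+\tilde\eta(K-1)\Gamma . \tag{3}
$$

The proof is in Appendix A. The first three terms have the form known for SGD on a sequence of losses. The other three have the following origins.

**Local work, through $\Sigma$.** A local model moves for up to $K-1$ steps before its last gradient is evaluated.

**Delay, through $H$.** The virtual model is up to $h$ steps ahead of the model that a client received. The quantity $H$ contains no batch noise, and is zero when the clients share one loss. The delay then only restricts the learning rate, as in Stich and Karimireddy (2020).

**Random participation, through $\Gamma$.** One draw of the weights serves for all $K$ steps of a round, so its fluctuations add up. We have $\Gamma=0$ when the weights are deterministic or the clients share one loss. Terms of this kind are familiar from client sampling (Karimireddy et al., 2020; Malinovsky et al., 2022; Wang et al., 2026).

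### 3.3 Recovering the Theorem of FVKL

Theorem 1 of FVKL states that, for

$$
\eta_l\le\frac1{48KL}\min\Big(1,\frac1{3\rho^2\eta_g(\tau+1)}\Big), \tag{4}
$$

one has

$$
\mathcal G\le R+\epsilon_F+\epsilon_K+\epsilon_\alpha+\epsilon_\beta, \tag{5}
$$

where, with $q_{\max}=\max_{i,n}q_i(n)$,

$$
\begin{aligned}
\epsilon_K&=\mathcal O\big(\eta_l^2(K-1)^2[R+\Sigma_1]\big),\\
\epsilon_\alpha&=\mathcal O\big(\alpha[\tilde\eta+\tilde\eta^2K^2\tau^2][R+q_{\max}\Sigma]\big),\\
\epsilon_\beta&=\mathcal O\big(\beta[\tilde\eta+\tilde\eta^2K^2\tau^2][R+\Sigma]\big).
\end{aligned}
$$

Here, as in their proof, the hidden constants depend only on $L$ and $\rho$.

**Corollary 1.** *Under Assumptions 1 to 4, condition (4) and $\beta\le35\rho^2$, we have*

$$
\mathcal G\le R+\epsilon_F+\epsilon_K+\epsilon_\alpha+\epsilon_\beta+\epsilon_\Gamma+\epsilon_0, \tag{6}
$$

*where*

$$
\epsilon_\Gamma=\tfrac32\tilde\eta(K-1)\Gamma,
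\qquad
\epsilon_0=\begin{cases}4\rho^2L^2\tilde\eta^2(K-1)^2R&\text{if }\tau=0\text{ and }\eta_g>1,\\ 0&\text{otherwise.}\end{cases}
$$

*In particular, (5) holds as printed if $K=1$. It also holds as printed for every $K$ if $\Gamma=0$ and at least one of $\tau\ge1$, $\eta_g\le1$, $R=0$ is satisfied.*

The proof, in Appendix B, only compares the quantities of Section 2.2.

### 3.4 Necessity of the Corrections

Each additional term in (6) corresponds to a step of the original proof. Lemma 2 of FVKL averages over the weights of round $n$ while holding $\theta^{n,k}$ fixed, although $\theta^{n,k}$ depends on them when $k\ge1$. Their Lemma 3 expands $\theta^{n,k}$ with coefficients $\eta_lq_i(n)/q(n)$ in place of $\tilde\eta\omega_i(n)$. Examples 1 and 2 show that no other argument can remove the two terms.

Both examples use $\tau=0$, exact gradients, and the scalar losses

$$
\mathcal L_1(\theta)=\tfrac12(\theta-1)^2,\qquad \mathcal L_2(\theta)=\tfrac12(\theta+1)^2. \tag{7}
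$$

In $k$ local steps, a client covers the fraction $\phi_k=1-(1-\eta_l)^k$ of the distance to its own minimizer.

**Example 1 ($\epsilon_\Gamma$ is needed).** Take $\eta_g=1$, $\theta^0=0$ and any $\alpha\in[0,1]$. Independently at each round, draw weights in $\{0,1\}$ with means $1/2$ and $\mathbb P(\omega_1=\omega_2=1)=\alpha/4$. This is unbiased client sampling, to which FVKL apply their bound in their Appendix C.2. We have $\mathcal L^n(\theta)=(\theta^2+1)/2$, $R=0$, $\rho=\Sigma=\Sigma_1=1$ and $\beta=\Gamma=1-\alpha/2$. Equation (1) becomes

$$
\theta^{n,k}=[1-\phi_k(\omega_1+\omega_2)]\,\theta^n+\phi_k(\omega_1-\omega_2).
$$

Since $\mathbb E\,\theta^n=0$, Jensen's inequality gives

$$
\mathbb E(\theta^{n,k})^2\ge(1-\phi_k)^2\,\mathbb E(\theta^n)^2+\phi_k^2\Gamma .
$$

The case $k=K$ yields $\liminf_n\mathbb E(\theta^n)^2\ge\phi_K\Gamma/2$, and therefore

$$
\liminf_{N\to\infty}\mathcal G\ge\tfrac14(1-\phi_K)^2\phi_K\Gamma .
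$$

Choose $\eta_l=K^{-2}$, which satisfies (4) for $K\ge144$. For large $K$ this lower bound is asymptotic to $\Gamma/(4K)$, which has the order of $\epsilon_\Gamma$. The limit in $N$ of the right side of (5) is only $\mathcal O(K^{-2})$.

**Example 2 ($\epsilon_0$ is needed).** Let the weights be $(1,0)$ at even rounds and $(0,1)$ at odd rounds. Fix $0<\delta\le1/144$ and take $\eta_g=K$, $\eta_l=\delta/K^2$ and $N=2K$. Then (4) holds, $\bar\theta=0$, $R=1/2$, $\Sigma=1$ and $\Gamma=\Sigma_1=0$.

Let $c_k=K\phi_k$, so that $c_k=\delta k/K+\mathcal O(1/K)$ uniformly in $k\le K$. Equation (1) becomes $\theta^{n,k}=\theta^n+c_k[(-1)^n-\theta^n]$. Start from $\theta^0=-a$, where $a=c_K/(2-c_K)$. By induction, $\theta^{n,k}=(-1)^nz_k$ with $z_k=a(2c_k/c_K-1)$. Hence

$$
\mathcal G-R=\frac1K\sum_{k=0}^{K-1}\Big(\frac{z_k^2}2-z_k\Big)\;\xrightarrow[K\to\infty]{}\;\frac16\Big(\frac\delta{2-\delta}\Big)^2\ge\frac{\delta^2}{24}.
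$$

This has the order of $\epsilon_0$, whereas $\epsilon_F$, $\epsilon_K$, $\epsilon_\alpha$ and $\epsilon_\beta$ all tend to zero.

**Example 3 (The implicit requirements are needed).** Take $K=\eta_g=1$ and $\tau=0$. Consider one client with loss $\theta^2/2$ and $\theta^0=1$, so that $R=\Sigma=0$. Let $\theta^{n+1}=(1-\eta_lX_n)\theta^n$, where the $X_n$ are independent, equal to $D$ with probability $1/D$, and zero otherwise. Then $\mathbb E(\theta^n)^2=(1-2\eta_l+\eta_l^2D)^n$, which diverges when $D>2/\eta_l$.

Reading $X_n$ as a weight shows that (4) cannot suffice for arbitrary $\beta$. Reading $X_n\theta^2/2$ as a batch loss shows that $L$-smoothness of $\mathcal L_i$ alone does not suffice.

Finally, take the losses (7), select one client uniformly, and give weight $1$ to that client alone at every round. The unconditional moments of the weights are those of Example 1 with $\alpha=0$. Yet $\theta^n\to\pm1$ and $\mathcal G\to1/2$, while (5) would give $\mathcal O(\eta_l)$.

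## 4 Applications

Section 4 of FVKL studies three schemes with fixed update times and constant weights $d_i$. Their schedules are deterministic, so Assumption 4 holds and $\Gamma=0$. Setting $d_i(n)=0$ when client $i$ does not contribute leaves the algorithm unchanged and gives $\beta\le\rho$. Corollary 1 therefore applies.

### 4.1 Synchronous FedAvg

The objective is the same at every round, so $R=0$ and (5) holds for all $K$ and $\eta_g$. For uniform weights and $\eta_g=1$, we have $\beta=\tau=H=0$ and $V\le\Sigma/M$. For $\eta_l\le1/(4KL)$, Theorem 1 then gives

$$
\mathcal G\le\frac{\|\theta^0-\bar\theta\|^2}{2\eta_lKN}+\frac{3\eta_l\Sigma}{2M}+2L\eta_l^2(K-1)^2\Sigma. \tag{8}
$$

These are the three terms of Theorem 5 of Khaled et al. (2020), with constants $1/2$, $3/2$, $2$ in place of $4$, $20$, $16$.

### 4.2 Asynchronous FedAvg and FedFix

Asynchronous FedAvg aggregates each contribution on arrival, and FedFix aggregates at fixed times. If some client skips a round, then $\tau\ge1$. If none does, the objective is constant and $R=0$. In both cases, (5) holds as printed for all $K$ and $\eta_g$. This includes asynchronous weights with $\beta>1$, which the original proof does not cover.

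## 5 Discussion

The original proof bounds gradients by the loss at the virtual model and by the distance to that model. Both depend on earlier gradients, which creates the recursions. We leave the centered gradients unestimated until the last step, where they cancel. The moving optima $\bar\theta^n$ play no role in the analysis of the iterates, and are needed only to express the result in the notation of FVKL.

Guarantees that rely on (5) are unaffected by our corrections for the schemes of Section 4. With random participation, heterogeneous data and several local steps, they should include $\epsilon_\Gamma$.

## Appendix A. Proof of Theorem 1

### A.1 Basic Inequalities

A convex function $f$ with an $L$-Lipschitz gradient satisfies, for all $x$ and $y$ (Nesterov, 2004, Theorem 2.1.5),

$$
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2. \tag{9}
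$$

Subtracting the lower bound at $(z,y)$ from the upper bound at $(x,y)$ gives the three-point inequality

$$
f(x)-f(z)+\frac1{2L}\|\nabla f(y)-\nabla f(z)\|^2\le\langle\nabla f(y),x-z\rangle+\frac L2\|x-y\|^2. \tag{10}
$$

Consider at most $r$ pairs of random vectors $(X_s,Y_s)$, where the $X_s$ are independent and the $Y_s$ are arbitrary. The variances of the $X_s$ add, so Cauchy–Schwarz gives

$$
\mathbb E\Big\|\sum_s(X_s+Y_s)\Big\|^2\le2\sum_s\Big[r\,\mathbb E\|Y_s\|^2+\mathbb E\|X_s\|^2+(r-1)\|\mathbb EX_s\|^2\Big]. \tag{11}
$$

### A.2 Additional Notation

We number the steps by $t=nK+k$ with $0\le k<K$. We write $I_n$ for the steps of round $n$, and $x_t=\theta^{n,k}$. In a formula involving $t$, the index $n$ is the round of $t$. The expected average over steps is

$$
\mathbb A[Z_t]=\frac1{NK}\sum_{t=0}^{NK-1}\mathbb EZ_t .
$$

All our random variables take finitely many values, so all expectations are finite.

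A local run is aggregated at most once, and its batches affect no global model before then. Given the schedule, we can therefore label its batches $\xi_{i,t}$, $t\in I_n$, by the round $n$ at which it is aggregated. To each client that does not contribute at round $n$ we assign a fictitious run on fresh batches, as is usual for client sampling (Li et al., 2020; Wang et al., 2026). This run has weight zero. The $\xi_{i,t}$ are then independent of each other and of the schedule, and the local iterates and gradients are

$$
y_{i,t}=\theta^{\rho_i(n)}-\eta_l\sum_{s=nK}^{t-1}g_{i,s},\qquad g_{i,t}=\nabla\mathcal L_i(y_{i,t},\xi_{i,t}).
$$

We center the gradients at $\bar\theta$:

$$
u_{i,t}=\nabla\mathcal L_i(\bar\theta,\xi_{i,t}),\qquad m_{i,t}=\mathbb Eu_{i,t},\qquad e_{i,t}=g_{i,t}-u_{i,t},\qquad
\mathcal E=\mathbb A\Big[\sum_iq_i(n)\|e_{i,t}\|^2\Big].
$$

For $v\in\{g,u,m,e\}$, let

$$
v_t^\omega=\sum_i\omega_i(n)v_{i,t},\qquad v_t^q=\sum_iq_i(n)v_{i,t},\qquad v_t^\circ=v_t^\omega-v_t^q .
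$$

Thus $x_{t+1}=x_t-\tilde\eta g_t^\omega$, and $V=\mathbb A\|u_t^\omega\|^2$, $H=\mathbb A\|m_t^\omega\|^2$, $\Gamma=\mathbb A\|m_t^\circ\|^2$.

Let $\mathbb E_n$ be the expectation given all the batches and the part of the schedule specified in Assumption 4. This conditioning fixes $\theta^n$ and every $v_{i,t}$ with $t\in I_n$. By Assumptions 2 and 4 we have $\mathbb E_nv_t^\circ=0$. Expanding the square with $\omega_i(n)^2=d_i(n)\omega_i(n)$ gives

$$
\|v_t^q\|^2+\mathbb E_n\|v_t^\circ\|^2=\mathbb E_n\|v_t^\omega\|^2=\alpha\|v_t^q\|^2+\sum_iq_i(n)\big[d_i(n)-\alpha q_i(n)\big]\|v_{i,t}\|^2. \tag{12}
$$

Since $\|e_t^q\|^2\le\rho\sum_iq_i(n)\|e_{i,t}\|^2$, it follows that

$$
\mathbb A\|e_t^\omega\|^2\le\lambda\mathcal E,\qquad\text{where }\lambda=\rho+\beta. \tag{13}
$$

### A.3 Proof of Theorem 1

**Three-point inequality.** Apply (10) to $f=\mathcal L_i(\cdot,\xi_{i,t})$ at $(x,y,z)=(x_t,y_{i,t},\bar\theta)$. The point $x_t$ depends only on the schedule and on earlier batches, so $\mathbb Ef(x_t)=\mathbb E\mathcal L_i(x_t)$. Multiplying by $q_i(n)$, summing over $i$ and averaging gives

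$$
\mathcal G-R+\frac{\mathcal E}{2L}\le\mathbb A\langle g_t^q,x_t-\bar\theta\rangle+\frac L2\,\mathbb A\Big[\sum_iq_i(n)\|x_t-y_{i,t}\|^2\Big]. \tag{14}
$$

**The inner product.** During round $n$, the conditional mean $\mathbb E_nx_t$ starts at $\theta^n$ and moves by $-\tilde\eta g_t^q$ at each step. At the end of the round, $\theta^{n+1}-\mathbb E_n\theta^{n+1}=-\tilde\eta\sum_{t\in I_n}g_t^\circ$. Expanding the squared distance to $\bar\theta$ step by step, we get the identity

$$
\mathbb E_n\|\theta^{n+1}-\bar\theta\|^2=\|\theta^n-\bar\theta\|^2-2\tilde\eta\sum_{t\in I_n}\mathbb E_n\langle g_t^q,x_t-\bar\theta\rangle+\tilde\eta^2\Big[\sum_{t\in I_n}\|g_t^q\|^2+\mathbb E_n\Big\|\sum_{t\in I_n}g_t^\circ\Big\|^2\Big].
$$

We have $\|g_t^q\|^2\le2\|e_t^q\|^2+2\|u_t^q\|^2$. Given the whole schedule, the $u_t^\circ$ are independent with means $m_t^\circ$, so (11) applies to $\sum_tg_t^\circ=\sum_t(u_t^\circ+e_t^\circ)$ with $r=K$. We add these two bounds and use the first equality of (12). The expectation of the bracket is then at most

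$$
2\sum_{t\in I_n}\mathbb E\big[K\|e_t^\omega\|^2+\|u_t^\omega\|^2+(K-1)\|m_t^\circ\|^2\big].
$$

Telescoping over $n$, dividing by $2\tilde\eta NK$ and using (13), we obtain

$$
\mathbb A\langle g_t^q,x_t-\bar\theta\rangle\le\tfrac12\epsilon_F+\tilde\eta\big[K\lambda\mathcal E+V+(K-1)\Gamma\big]. \tag{15}
$$

**The distance.** Both $x_t$ and $y_{i,t}$ are reached by gradient steps from $\theta^{\rho_i(n)}$, so

$$
x_t-y_{i,t}=\eta_l\sum_{s=nK}^{t-1}g_{i,s}-\tilde\eta\sum_{s=K\rho_i(n)}^{t-1}g_s^\omega .
$$

The first sum has at most $K-1$ terms, and we bound it by Cauchy–Schwarz. Given the whole schedule, the second has a fixed range of at most $h$ terms, and the $u_s^\omega$ are independent with means $m_s^\omega$. We bound it by (11) and then enlarge its range:

$$
\begin{aligned}
\mathbb E\|x_t-y_{i,t}\|^2\le{}&4\eta_l^2(K-1)\sum_{s=nK}^{t-1}\mathbb E\big[\|e_{i,s}\|^2+\|u_{i,s}\|^2\big]\\
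&+4\tilde\eta^2\sum_{s=\max(0,t-h)}^{t-1}\mathbb E\big[h\|e_s^\omega\|^2+\|u_s^\omega\|^2+h\|m_s^\omega\|^2\big].
\end{aligned}
$$

A given $s$ occurs in the first sum for at most $K-1$ values of $t$, all in its own round. It occurs in the second for at most $h$ values of $t$. With $q(n)\le\rho$ and (13), this gives

$$
\frac L2\,\mathbb A\Big[\sum_iq_i(n)\|x_t-y_{i,t}\|^2\Big]\le2L\eta_l^2(K-1)^2(\mathcal E+\Sigma)+2\rho L\tilde\eta^2h\,(h\lambda\mathcal E+V+hH). \tag{16}
$$

**Cancellation.** Insert (15) and (16) in (14). By (2), the coefficient of $\mathcal E$ on the right is

$$
\tilde\eta K\lambda+2L\eta_l^2(K-1)^2+2\rho\lambda L\tilde\eta^2h^2\le\frac1{4L}+\frac1{8L}+\frac1{8L}=\frac1{2L},
$$

so $\mathcal E$ drops out. Condition (2) also gives $2\rho L\tilde\eta h\le1/2$, so the coefficient of $V$ is at most $3\tilde\eta/2$. What remains is (3). ∎

## Appendix B. Proof of Corollary 1

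Condition (4) gives $L\eta_lK\le1/48$ and $L\tilde\eta K(\tau+1)\le1/(144\rho^2)$. Since $\rho+\beta\le36\rho^2$, condition (2) holds, and so does (3).

Apply the lower bound in (9) to each batch loss at $(\bar\theta,\bar\theta^n)$. Since $\nabla\mathcal L^n(\bar\theta^n)=0$, we get

$$
\frac1N\sum_{n,i}q_i(n)\,\mathbb E\|\nabla\mathcal L_i(\bar\theta,\xi_i)-\nabla\mathcal L_i(\bar\theta^n,\xi_i)\|^2\le2LR .
$$

This implies $\Sigma\le4LR+2\rho\Sigma_1$, so the $\Sigma$ term of (3) is covered by $\epsilon_K$. By Jensen's inequality it also implies $\mathbb A\|m_t^q\|^2\le2\rho LR$.

The batches of different clients are independent, so $\mathbb A\|u_t^q\|^2\le\mathbb A\|m_t^q\|^2+q_{\max}\Sigma$. Equation (12) now gives

$$
V\le\alpha\,(2\rho LR+q_{\max}\Sigma)+\beta\Sigma,\qquad H\le2\rho LR+\Gamma .
$$

Hence any term $\mathcal O([\tilde\eta+\tilde\eta^2K^2\tau^2]V)$ is covered by $\epsilon_\alpha+\epsilon_\beta$. Only the $H$ term of (3) remains.

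If $\tau\ge1$, then $h\le2K\tau$. Since $H\le V$ by Jensen's inequality, this term is covered by $\epsilon_\alpha+\epsilon_\beta$.

If $\tau=0$, then $h=K-1$. Using $2\rho L\tilde\eta h\le1/2$, we get

$$
2\rho L\tilde\eta^2h^2H\le4\rho^2L^2\tilde\eta^2(K-1)^2R+\tfrac12\tilde\eta(K-1)\Gamma .
$$

The first summand is covered by $\epsilon_K$ when $\eta_g\le1$, and equals $\epsilon_0$ otherwise. The second, added to the last term of (3), gives $\epsilon_\Gamma$. ∎
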